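# From $K^{-1/6}$ to $K^{-1/8}$: Optimal Dimension-Free Rates for Weakly Convex Losses without Global Gradient Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

RePASTA-CU answers a deletion request with $K$ subgradient calls from a stored checkpoint. Its certificate needs no gradient bound, but its $K^{-1/6}$ Moreau-stationarity rate needs a bounded domain and quadratic growth of the squared subgradients. We determine what removing these restrictions costs in the dimension-free worst case, for objectives that are weakly convex on $\mathbb R^d$ and have a bounded initial gap. Under quadratic growth, $K^{-1/6}$ is the optimal rate uniformly in the domain radius, even with exact values and subgradients. With this exact oracle the growth condition can be dropped. If subgradients are bounded only on a fixed ball around the checkpoint, the optimal rate is $K^{-1/8}$. More generally, for subgradient growth of degree $p>0$ on $\mathbb R^d$, the number of exact calls needed for small accuracy $\alpha$ is of order $\alpha^{-4-2p}$ when $p\le1$ and $\alpha^{-8+4/(p+1)}$ when $p\ge1$. With stochastic subgradients it is of order $\alpha^{-4-2p}$ for every $p>0$. The lower bounds hold for all randomized algorithms. The upper bounds concern the model before release noise.

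## 1 Introduction

Checkpoint-based unlearning reloads an earlier model and optimizes the retained-data objective from there. Its deletion cost is the number $K$ of oracle calls in this continuation. When the objective is nonsmooth and weakly convex, utility is measured by the gradient norm of its Moreau envelope. We write $\alpha$ for the target value of that norm.

The known optimal rates depend on a global gradient condition. Davis and Drusvyatskiy (2019) obtain $O(\alpha^{-4})$ calls under a uniform second-moment bound. Li and Pan (2026) show that exact subgradients do not improve this exponent for Lipschitz objectives. Fazla et al. (2026) let the variance grow quadratically with distance and prove an $\Omega(\alpha^{-6})$ lower bound. Their hard objective is smooth, so exact gradients would solve it in $O(\alpha^{-2})$ calls. RePASTA-CU (Anonymous, 2027) assumes the raw growth (RG) condition $\mathbb E\|g(x)\|^2\le b^2+B^2\|x-a\|^2$ around the checkpoint $a$. It proves a $K^{-1/6}$ rate on a bounded domain and asks whether unlearning can dispense with gradient bounds. Its certificate does so, but its utility theorem does not.

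> **The remaining gap.** What is the best stationarity rate under RG, and does any rate survive when RG is removed?

We answer both questions for a general growth envelope $\|g(x)\|\le G(\|x-a\|)$. Let $\rho$ be the weak-convexity constant, $\Gamma$ the initial gap, and $R$ the domain radius. Define

$$D=\min\{R,\Gamma/\alpha\},\qquad G_\star(t)=\sup_{0<r\le t}\ \min\Big\{G(r),\frac{\rho t^2}{r}\Big\}.\tag{1}$$

The length $D$ is how far an algorithm may have to travel. Under the side conditions in Section 4, and up to constants that include a rescaling of $D$, the optimal number of calls is

$$\frac{\rho\Gamma\,G_\star(D)^2}{\alpha^4}\quad\text{(exact oracle)},\qquad\qquad \frac{\rho\Gamma\,G(D)^2}{\alpha^4}\quad\text{(stochastic oracle)}.$$

The effective slope $G_\star$ is finite even if $G$ is infinite outside a small ball. This is because each proximal subproblem is convex. Mixing a good point with the ball around the checkpoint gives a small ball of good points, and normalized subgradient steps reach that level however steep the objective is elsewhere. Our lower bound shows that this argument loses only constants.

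The paper establishes three results.

- We prove the exact-oracle lower bound for all randomized algorithms. Under RG, it shows that $K^{-1/6}$ cannot be improved uniformly in $R$, even without sampling noise.
- We match it with a deterministic moving-anchor method. With exact calls and a subgradient bound only near the checkpoint, the optimal rate on $\mathbb R^d$ is $K^{-1/8}$.
- We give the corresponding stochastic bounds. Among polynomial envelopes on $\mathbb R^d$, exact calls improve the exponent precisely when growth is faster than RG.

## 2 Preliminaries

### 2.1 Notation and Oracle Complexity

Place the checkpoint at the origin and let $f$ be the retained-data objective. The domain $\Theta$ is the closed ball of radius $R\in(0,\infty]$ about the origin. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. By adding this quadratic, the convex sum and maximum rules for subdifferentials extend to such functions. Define

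$$M(x)=\min_{v\in\Theta}\{f(v)+\rho\|v-x\|^2\}.$$

If $\hat x$ is the minimizer, then $\nabla M(x)=2\rho(x-\hat x)$, and this vector lies in $\partial f(\hat x)$ plus the normal cone of $\Theta$ at $\hat x$ (Davis and Drusvyatskiy, 2019).

**Definition 1 (Growth class).** *An envelope is a nondecreasing map $G:[0,\infty)\to(0,\infty]$ that is finite at some positive radius. The class $\mathcal F(\rho,\Gamma,G)$ consists of the $\rho$-weakly convex $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf_\Theta f\le\Gamma$ and $\|g\|\le G(\|x\|)$ for all $x\in\mathbb R^d$ and $g\in\partial f(x)$.*

An *exact* call returns $f(x)$ and a subgradient. For an empirical objective, this is one pass over the retained data. A *stochastic* call returns only a vector $g$ whose conditional mean lies in $\partial f(x)$ and whose conditional second moment is at most $G(\|x\|)^2$. RG is the envelope $G(r)^2=b^2+B^2r^2$.

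Let $K_{\rm ex}(\alpha)$ be the least $K$ for which, in every dimension, some randomized algorithm making $K$ exact calls returns $x$ with $\|\nabla M(x)\|\le\alpha$ with probability at least $2/3$, for every objective in the class and every valid oracle. Define $K_{\rm st}(\alpha)$ likewise for stochastic calls. Algorithms know $\rho,\Gamma,G,R$ and $\alpha$.

Throughout, $C$ is a sufficiently large universal constant and we assume

$$\rho\Gamma\ge C\alpha^2,\qquad G(0)\ge6\alpha,\qquad \rho R^2\ge C\Gamma.\tag{2}$$

If either of the first two conditions fails, the checkpoint is already $O(\alpha)$-stationary. The third excludes very small domains. We fix $c_0=1/8000$.

### 2.2 Related Work

Davis and Grimmer (2019) solve a sequence of proximal subproblems by subgradient steps, and PASTA (Fazla et al., 2026) uses the same moving-anchor structure. Mai and Johansson (2021), Li et al. (2023), and Gao and Deng (2024) give upper bounds beyond Lipschitz continuity under various assumptions. For convex objectives, Nesterov (2004) and Grimmer (2019) show that normalized subgradient steps need only local control of the objective, and Renegar (2016) replaces a Lipschitz constant by an interior ball. Our upper bound combines these convex ideas with moving anchors.

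On the lower-bound side, Li and Pan (2026) settle the Lipschitz exponent, and the preprint *Large Initial Gaps in Weakly Convex Optimization* (2026) treats large gaps. Our function $W$ below chains blocks of the type introduced by Nemirovski and Yudin (1983), in the spirit of those two works. We claim no novelty for the Lipschitz case, and we analyze $W$ directly because we need a sign property of its subgradients. The idea of a travel coordinate comes from Fazla et al. (2026). Random rotations follow Woodworth and Srebro (2016) and Carmon et al. (2020), and random masking follows Arjevani et al. (2023).

Noise can be switched on anywhere, whereas steep subgradients are constrained by weak convexity. To our knowledge, earlier work neither identifies the resulting quantity $G_\star$ nor proves matching exact-oracle bounds for growing subgradients.

## 3 Hard Objective and Matching Algorithm

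**Overview of the objective.** The hard objective has a gentle slope near the checkpoint and a steep chain of hidden directions far away. A threshold hides the chain and falls to zero along a travel coordinate. Weak convexity permits a threshold of height about $\rho D^2$, which conceals a slope of about $\rho D^2/r$ on a ball of radius $r$. This explains (1). The main task is to lower the threshold without creating stationary points.

**Block chain.** Fix integers $k\ge H\ge1$ with $k$ even, and a length $L$ with $64\sqrt H\le L\le H$. Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. Take orthonormal vectors $e_{ji}\in\mathbb R^{d-1}$ for $1\le j\le H$ and $1\le i\le k$, and set $z_{ji}=\sqrt k\langle e_{ji},y\rangle$.

Let $\psi(s)$ equal $0$ for $s\le\frac12$, then $8(s-\frac12)^2$ on $[\frac12,\frac34]$, then $1-8(1-s)^2$ on $[\frac34,1]$, and $1$ for $s\ge1$. Thus $0\le\psi'\le4$ and $\psi'$ is $16$-Lipschitz. Define

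$$m_j=\min_{i\le k}\Big(z_{ji}+\frac ik\Big),\qquad \phi_0=1,\qquad \phi_j=\psi\Big(\frac1k\sum_{i=1}^k\psi(z_{ji})\Big),$$

$$W(y)=\Big(\sum_{j=1}^H(2\phi_{j-1}-m_j)_+^2\Big)^{1/2}+2\sum_{j=1}^H(1-\phi_j).\tag{3}$$

The gate $\phi_j$ opens only after more than half of block $j$ has been found.

**Delaying the chain.** With $w=(L-u)_+$, put

$$q(u)=\int_0^{\min\{w,L\}}\min\{s,\sqrt k\}\,ds,\qquad P(u)=\int_0^w\big[1+(11\sqrt H-s)_+\big]\,ds.$$

Let $J(y)$ be the distance from $y$ to the convex set $\{z_{ji}\ge-1\text{ for all }j,i\}$. The unscaled hard objective $f_0$ is given by

$$F(x)=J(y)+P(u)+\big(W(y)-q(u)\big)_+,\qquad f_0(x)=\max\big\{F(x),\,80\sqrt k\,(\|x\|-4L)\big\}.\tag{4}$$

Where $W=q$, the falling threshold can cancel the slope of $P$. The term $J$ supplies a descent direction at such points far from $u=L$, and the steeper end of $P$ prevents cancellation near $u=L$. The radial term makes very distant queries uninformative.

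**Matching algorithm.** Algorithm 1 keeps the moving anchors of RePASTA-CU. It normalizes the regularized subgradient and selects each anchor by its value. Set

$$\bar G=G_\star(3D),\quad \Delta=\frac{\alpha^2}{16\rho},\quad \eta=\frac{\Delta}{6\bar G},\quad N=\Big\lfloor\Big(\frac{96\bar G}{\alpha}\Big)^2\Big\rfloor+1,\quad S=\Big\lfloor\frac\Gamma\Delta\Big\rfloor+1.$$

> **Algorithm 1** (Normalized moving-anchor continuation)
>
> Set $a\leftarrow0$ and repeat the following at most $S$ times.
> 1. Put $Q(x)=f(x)+\rho\|x-a\|^2$ and $x_0=a$.
> 2. For $t=0,\dots,N-1$, obtain $g_t\in\partial Q(x_t)$ and set $x_{t+1}=\Pi_\Theta(x_t-\eta g_t/\|g_t\|)$, with $0/0=0$.
> 3. Let $a^+$ minimize $Q$ among $x_0,\dots,x_{N-1}$.
> 4. If $Q(a^+)>f(a)-\Delta$, stop. Otherwise set $a\leftarrow a^+$.
>
> Return $a$.

## 4 Analyses

### 4.1 Lower Bound

Approximate stationary points of $f_0$ occur only after all $H$ blocks have been found, and this takes about $Hk/2$ calls. After scaling, the gap permits $H$ of order $\rho\Gamma/\alpha^2$ and the envelope permits $k$ of order $G_\star^2/\alpha^2$.

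**Theorem 1 (Exact-oracle lower bound).** *Assume (2) and $G_\star(c_0D)^2\ge\rho\Gamma$. There is a universal $c>0$ with the following property. If*

$$K\le c\,\frac{\rho\Gamma\,G_\star(c_0D)^2}{\alpha^4},$$

*then in a dimension polynomial in $G_\star(c_0D)/\alpha$, every randomized algorithm making $K$ exact calls has an instance in $\mathcal F(\rho,\Gamma,G)$ on which its output satisfies $\|\nabla M(x)\|\ge2\alpha$ with probability at least $4/5$.*

In particular, the root-mean-square stationarity exceeds $\alpha$. Appendix A contains the proofs of all three theorems.

One deletion suffices to produce this instance. The hard objective $f$ is affine near the origin. Give $n-1$ retained records the loss $f$, and give the deleted record the linear loss $-(n-1)\langle\nabla f(0),x\rangle$. Full-batch training from the origin never moves, so its checkpoint reveals nothing about the chain, however long training runs. If training instead queries individual records, the bound applies to training and deletion calls together. Release noise is part of a randomized algorithm, so released models are covered too.

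### 4.2 Upper Bound

Each accepted epoch lowers $f$ by at least $\Delta$, and by at least $\alpha/2$ times the distance moved. The anchors therefore stay within $2D$ of the checkpoint. At a nonstationary anchor, the set of acceptable values of $Q$ contains a ball of radius $\eta$, and $N$ normalized steps reach that set.

**Theorem 2 (Exact-oracle upper bound).** *Assume (2). For every $f\in\mathcal F(\rho,\Gamma,G)$, Algorithm 1 returns $a$ with $\|\nabla M(a)\|\le\alpha$ after*

$$O\Big(\frac{\rho\Gamma\,G_\star(3D)^2}{\alpha^4}\Big)$$

*exact calls. The same holds for any closed convex domain that contains the origin and lies in the ball of radius $R$.*

For any loss, the output lies within the public distance $SN\eta$ of the checkpoint. The Gaussian calibration of RePASTA-CU therefore still certifies this continuation, with suffix budget $2SN\eta$. We do not claim that the resulting noise is small.

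### 4.3 Stochastic Subgradients

Sampling noise is not constrained by weak convexity, so the full envelope matters.

**Theorem 3 (Stochastic oracle).** *Assume (2). If $G(48D)<\infty$, then $K_{\rm st}(\alpha)=O(\rho\Gamma G(48D)^2/\alpha^4)$. If $\rho\Gamma\le G(c_0D)^2<\infty$, then $K_{\rm st}(\alpha)=\Omega(\rho\Gamma G(c_0D)^2/\alpha^4)$.*

## 5 Resulting Rates

**Polynomial growth.** Let $G(r)=b+Br^p$ with $b,B,p>0$. The functions $Br^p$ and $\rho t^2/r$ cross at $r=(\rho t^2/B)^{1/(p+1)}$. Hence, within a factor of two,

$$G_\star(t)\asymp b+\min\Big\{Bt^p,\ B^{\frac1{p+1}}(\rho t^2)^{\frac p{p+1}}\Big\}.\tag{5}$$

For $R=\infty$ we have $D=\Gamma/\alpha$, and all side conditions hold once $\alpha$ is small. Theorems 1–3 give the first three rows of Table 1.

*Table 1: Optimal dimension-free number of calls for $R=\infty$, as $\alpha\to0$ with the other parameters fixed.*

| Subgradient envelope | Exact oracle | Stochastic oracle |
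|---|---|---|
| $b+Br^p$, $0<p<1$ | $\alpha^{-4-2p}$ | $\alpha^{-4-2p}$ |
| RG ($p=1$) | $\alpha^{-6}$ | $\alpha^{-6}$ (cf. Fazla et al., 2026) |
| $b+Br^p$, $p>1$ | $\alpha^{-8+4/(p+1)}$ | $\alpha^{-4-2p}$ |
| Bounded only near the checkpoint | $\alpha^{-8}$ | infinite |

**Raw growth.** Under RG, assume (2) and that $b^2+B\min\{B,\rho\}D^2$ exceeds a sufficiently large universal multiple of $\rho\Gamma$. Then

$$K_{\rm ex}\asymp\frac{\rho\Gamma\,\big(b^2+B\min\{B,\rho\}D^2\big)}{\alpha^4},\qquad K_{\rm st}\asymp\frac{\rho\Gamma\,(b^2+B^2D^2)}{\alpha^4}.$$

For a fixed bounded domain, the RePASTA-CU rate can be improved to $K^{-1/4}$, as already follows from Davis and Drusvyatskiy (2019). Uniformly in $R$, the best rate is $K^{-1/6}$ with either oracle. Exact calls can improve the dependence on $B$ when $B>\rho$, but they leave the exponent unchanged.

**No growth condition.** Let $G(r)=b$ for $r\le\bar r$ and $G(r)=\infty$ otherwise. Every finite-valued weakly convex function on $\mathbb R^d$ has such an envelope. For $t>\bar r$ we have $G_\star(t)=\max\{b,\rho t^2/\bar r\}$. Thus, for $R=\infty$ and small $\alpha$,

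$$K_{\rm ex}(\alpha)\asymp\frac{\rho\Gamma b^2}{\alpha^4}+\frac{\rho^3\Gamma^5}{\bar r^2\alpha^8}.$$

Letting $\bar r\to0$ shows that a bound at the checkpoint alone is not enough. Applying Theorem 3 with arbitrarily large finite values of $G$ beyond $\bar r$ gives $K_{\rm st}=\infty$.

## 6 Conclusion

With exact calls, a weakly convex continuation needs no global gradient bound. A bound near the checkpoint gives the optimal dimension-free rate $K^{-1/8}$ on $\mathbb R^d$. RG improves this to $K^{-1/6}$ and no further. With stochastic calls, a bound near the checkpoint gives no rate.

The lower bounds use high dimension and an effective slope of at least $\sqrt{\rho\Gamma}$. The upper bounds assume known parameters and weak convexity on all of $\mathbb R^d$. Reducing the release noise of the certificate is a separate question that we do not address.

## References

Anonymous. RePASTA-CU: Certified unlearning beyond global smoothness and uniform gradient bounds. Under review, ICLR 2027.

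Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

D. Davis and B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. *SIAM Journal on Optimization*, 2019.

A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

W. Gao and Q. Deng. Stochastic weakly convex optimization beyond Lipschitz continuity. *ICML*, 2024.

B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM Journal on Optimization*, 2019.

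*Large initial gaps in weakly convex optimization.* arXiv:2612.06342, 2026.

J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

X. Li, L. Zhao, D. Zhu, and A. M.-C. So. Revisiting subgradient method: Complexity and convergence beyond Lipschitz continuity. Preprint, 2023.

V. Mai and M. Johansson. Stability and convergence of stochastic gradient clipping: Beyond Lipschitz continuity and smoothness. *ICML*, 2021.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM Journal on Optimization*, 2016.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Complete Proofs

Call a vector *negative at $y$* if it equals $-\sum c_{ji}e_{ji}$ with all $c_{ji}\ge0$, and with $c_{ji}=0$ whenever $z_{ji}>2$. A sum of two such vectors is negative at $y$, and its norm is at least the norm of either term.

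**Lemma 1 (Block chain).**

1. *$W$ is nonnegative, $640$-weakly convex, and $33\sqrt k$-Lipschitz.*
2. *Every $\omega\in\partial W(y)$ is negative at $y$. If $W(y)>0$, then $\|\omega\|\ge1$.*
3. *If $W(y)=0$, then $z_{ji}\ge1$ for all $j,i$.*
4. *$W(y)\le4H+\sqrt k\|y\|$. If $J(y)=0$, then $W(y)\le5H$.*

*Proof.* Put $v_j=2\phi_{j-1}-m_j$. Suppose all $v_j\le0$. If $\phi_{j-1}=1$, then $m_j\ge2$, so every $z_{ji}\ge1$ and $\phi_j=1$. By induction, all $z_{ji}\ge1$ and $W=0$. This proves part 3. It also shows that $W>0$ forces some $v_j>0$.

For $\mu\in\mathbb R_+^{H\times k}$, put $\theta_j=\sum_i\mu_{ji}$ and $\theta_{H+1}=0$. Then $W$ is the maximum, over the compact convex set $\{\mu:\|\theta\|_2\le1\}$, of

$$W_\mu=\sum_{j,i}\mu_{ji}\Big(2\phi_{j-1}-z_{ji}-\frac ik\Big)+2\sum_j(1-\phi_j).$$

The gradient of this function is

$$\nabla W_\mu=-\sqrt k\sum_{j,i}\mu_{ji}e_{ji}-2\sum_j(1-\theta_{j+1})\nabla\phi_j.\tag{A.1}$$

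The average $\frac1k\sum_i\psi(z_{ji})$ has gradient $k^{-1/2}\sum_i\psi'(z_{ji})e_{ji}$, which has norm at most $4$ and is $16$-Lipschitz. Hence $\|\nabla\phi_j\|\le16$, and $\nabla\phi_j$ is Lipschitz with constant $16\cdot4^2+4\cdot16=320$. Different $\phi_j$ depend on orthogonal subspaces. Therefore $\nabla W_\mu$ is $640$-Lipschitz and has norm at most $\sqrt k+32\sqrt H\le33\sqrt k$. Taking the maximum proves part 1.

Since $W_\mu$ is affine in $\mu$, Danskin's theorem shows that $\partial W(y)$ consists of the vectors (A.1) at maximizing $\mu$. At a maximizer, $\mu_{ji}>0$ requires $2\phi_{j-1}-z_{ji}-i/k\ge0$, and hence $z_{ji}\le2$. The coefficients of $\nabla\phi_j$ are nonnegative and vanish when $z_{ji}\ge1$. Thus both terms of (A.1) are negative at $y$. If some $v_j>0$, every maximizer has $\|\theta\|_2=1$. In that case

$$\|\nabla W_\mu\|^2\ge k\sum_{j,i}\mu_{ji}^2\ge\sum_j\theta_j^2=1,$$

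which proves part 2.

Finally, $(v_j)_+\le2+\max_i|z_{ji}|$ gives $W\le2\sqrt H+\sqrt k\|y\|+2H$. If $J=0$, then $v_j\le3$ and $W\le3\sqrt H+2H$. This proves part 4. □

**Lemma 2 (Regularity and the gentle ball).** *The function $f_0$ is nonnegative, $641$-weakly convex, and $80\sqrt k$-Lipschitz, and $f_0(0)\le62H$. On the open ball of radius*

$$r_0=\tfrac1{16}\min\{L,L^2/\sqrt k\},$$

*we have $f_0=J+P$, and all subgradients have norm at most $\sqrt2$. For $\|x\|\ge9L$,*

$$F(x)\le62H+40\sqrt k\|x\|<80\sqrt k(\|x\|-4L).\tag{A.2}$$

*Proof.* We have $P'(u)=-1-(11\sqrt H-w)_+$ for $u<L$, and $P'(u)=0$ for $u>L$. Also $-q'(u)=\min\{w,\sqrt k\}$ on $(0,L)$, and $q'=0$ outside $[0,L]$. Both $P'(u)+u$ and $-q'(u)+u$ are nondecreasing, so $P$ and $-q$ are $1$-weakly convex. The function $J$ is convex and $1$-Lipschitz. Maxima preserve a common weak-convexity constant, so $F$ and $f_0$ are $641$-weakly convex.

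A subgradient of $F$ has $u$-component of size at most $1+11\sqrt H+\sqrt k\le13\sqrt k$, and $y$-component of norm at most $34\sqrt k$. Thus $F$ is $40\sqrt k$-Lipschitz and $f_0$ is $80\sqrt k$-Lipschitz.

Let $\|x\|<r_0$ and put $E=L\min\{L,\sqrt k\}$, so that $E\ge64H$. Since $w\ge L/2$, we have $P'=-1$ and $q\ge E/8$. Lemma 1 gives $W<4H+\sqrt kr_0\le E/8$. The radial term is negative here. Hence $f_0=J+P$, with subgradients of norm at most $\sqrt2$. In particular, $f_0(0)=F(0)=L+121H/2\le62H$.

The first inequality in (A.2) follows from the Lipschitz bound on $F$. The second follows from $40\sqrt kL>62H$. □

**Lemma 3 (Location of stationary points).** *Let $M_0$ be the Moreau envelope of $f_0$ with $\rho=641$, on a ball of radius at least $4L$ or on $\mathbb R^d$. If $\|\nabla M_0(x)\|<1/2$, then $\|x\|\le10L$ and $z_{Hi}(x)>1/2$ for some $i$.*

*Proof.* Every $g\in\partial F(u,y)$ has the form

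$$g_u\in\partial P(u)+\vartheta\,\partial(-q)(u),\qquad g_y=\chi+\vartheta\omega,$$

where $\chi\in\partial J(y)$, $\omega\in\partial W(y)$, and $\vartheta\in[0,1]$. Here $\vartheta=0$ if $W<q$, and $\vartheta=1$ if $W>q$. Since $J=k^{-1/2}\|(-1-z)_+\|_2$, the vector $\chi$ is negative at $y$, and it has unit norm when $J>0$.

We first show that $W(y)>0$ implies $\|g\|\ge1$.

- If $J>0$, then $\|g_y\|\ge\|\chi\|=1$.
- If $u\ge L$, then $q=0<W$, so $\|g_y\|\ge\|\omega\|\ge1$.
- Suppose $J=0$ and $u<L$. If $\vartheta=0$, then $g_u\le-1$. Otherwise $\sqrt H\min\{w,L\}-H/2\le q\le W\le5H$. As $L\ge64\sqrt H$, this forces $w\le\frac{11}2\sqrt H$. Then $g_u\le-1-(11\sqrt H-w)+w\le-1$.

Next we handle the radial term and the constraint. Because $g_y$ is negative at $y$, Cauchy–Schwarz over its $kH$ coefficients gives $\langle g_y,y\rangle\ge-2\sqrt H\|g_y\|$. We have $g_u<0$ for $u<0$ and $g_u=0$ for $u>L$, so $g_uu\ge-L|g_u|$ everywhere. Thus $\langle g,x\rangle\ge-2L\|g\|$. For $\|x\|\ge4L$ and $\beta,\gamma\ge0$, it follows that

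$$\Big\|\beta g+\gamma\frac{x}{\|x\|}\Big\|^2\ge\beta^2\|g\|^2-\beta\gamma\|g\|+\gamma^2\ge\frac{(\beta\|g\|+\gamma)^2}4.$$

At such points, every constrained subgradient of $f_0$ has this form with $\beta\in[0,1]$ and $\gamma\ge80\sqrt k(1-\beta)$. For $\|x\|<4L$, neither the radial term nor the constraint is active. Consequently, all constrained subgradients have norm at least $1/2$ wherever $W>0$. By (A.2), the same holds wherever $\|x\|\ge9L$.

Now let $\|\nabla M_0(x)\|<1/2$. Its proximal point $\hat x$ has $\|\hat x\|<9L$ and $W=0$, and $\|x-\hat x\|<1/2$. Hence $\|x\|\le10L$, and $z_{Hi}(\hat x)\ge1$ for all $i$ by Lemma 1. If all $z_{Hi}(x)\le1/2$, then $\|x-\hat x\|^2\ge k\cdot\frac1{4k}=\frac14$, a contradiction. □

**Lemma 4 (Hiding the chain).** *Let the $e_{ji}$ form a uniformly random orthonormal system. Fix at most $(H-1)k/2$ of $K$ rounds and call them informative. In an informative round, an algorithm sees the germ of $f_0$ at its query, which determines the value and the subdifferential. In any other round it sees the germ if the query has norm below $r_0$, and nothing otherwise. If*

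$$d-1\ge kH+4000(K+1)k^4HL^2,$$

*then its output satisfies $\|\nabla M_0(x)\|\ge1/2$ with probability at least $9/10$.*

*Proof.* Give the coordinate $(j,i)$ the label $(j-1)k/2+i$. For $t\ge1$, let $O_t$ be the open set where $|z_{ji}|<1/(2k)$ for all labels at least $t$. Let $f^{(t)}$ be obtained from (4) by replacing $z_{ji}$ with zero for all labels above $t$.

We claim that $f_0=f^{(t)}$ on $O_t$. The replaced coordinates contribute nothing to $J$ or to any $\phi_j$, so only the minima $m_j$ need checking. There are three cases.

- If all labels of block $j$ are below $t$, nothing changes.
- If block $j$ contains label $t$, that term of $m_j$ is strictly smaller than all later terms, both before and after replacement. So $m_j$ is unchanged.
- If all labels of block $j$ exceed $t$, then $j\ge2$ and block $j-1$ has fewer than $k/2$ labels below $t$. Thus $\phi_{j-1}=0$. Also $m_j>0$ before and after replacement, so $(2\phi_{j-1}-m_j)_+=0$ in both cases.

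This proves the claim. The replacement composes $F$ with an orthogonal projection, so the bound $F\le62H+40\sqrt k\|x\|$ survives it. By (A.2), $f_0=f^{(t)}$ also holds for $\|x\|>9L$. On $O_t\cap\{\|x\|<r_0\}$, the function $f_0=J+P$ involves only labels below $t$.

Define a simulated run, with clock $t$ equal to one plus the number of completed informative rounds. Answer informative rounds using $f^{(t)}$. In the other rounds, answer queries of norm below $r_0$ using $J+P$ with all labels at least $t$ removed. Each query made at clock $t$, and the output if it is produced at clock $t$, then depends only on the algorithm's seed and the vectors with labels below $t$.

Condition on those quantities. Each remaining vector is uniform on the unit sphere of a subspace of dimension at least $d-1-kH$. For a point of norm at most $10L$, Chebyshev's inequality gives

$$\Pr\Big[|z_{ji}|\ge\frac1{2k}\Big]\le\frac{400k^3L^2}{d-1-kH}.$$

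Take a union bound over $K+1$ points and $kH$ vectors. With probability at least $9/10$, every point either has norm above $10L$ or lies in $O_t$ for its clock $t$. On this event, the real and simulated runs coincide by induction on the rounds.

The final clock is at most $(H-1)k/2+1$, which is the smallest label in block $H$. So the output has norm above $10L$, or all its coordinates $z_{Hi}$ are below $1/2$. Lemma 3 completes the proof. □

**Proof of Theorem 1.** Set

$$\nu=4\alpha,\qquad \ell=\frac{641\nu}{\rho},\qquad H=\Big\lfloor\frac{\Gamma}{62\nu\ell}\Big\rfloor,\qquad L=\min\Big\{H,\frac R{4\ell}\Big\},\qquad f(x)=\nu\ell f_0(x/\ell).$$

We have $\ell^2H\le11\Gamma/\rho$. For large $C$, condition (2) therefore gives $H\ge4096$ and $L\ge64\sqrt H$. Moreover,

$$\ell L\ge\min\Big\{\frac{\Gamma}{496\alpha},\frac R4\Big\}\ge\frac D{500},\qquad H\le\frac{\rho\Gamma}{635872\,\alpha^2}.\tag{A.3}$$

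Write $G_\star=G_\star(c_0D)$, and let $k$ be the largest even integer with $160\nu\sqrt k\le G_\star$. Then $k\ge G_\star^2/(409600\alpha^2)-2$. Since $G_\star^2\ge\rho\Gamma\ge C\alpha^2$, we obtain $k\ge H$ and $k=\Omega(G_\star^2/\alpha^2)$. By Lemma 2, $f$ is $\rho$-weakly convex and $(G_\star/2)$-Lipschitz, and its gap is at most $\Gamma$.

To check the envelope, use (1) to choose $r$ with

$$G(r)\ge G_\star/2,\qquad r\le\min\{c_0D,\ 2\rho c_0^2D^2/G_\star\}.$$

Since $\ell\sqrt k\le5G_\star/\rho$, (A.3) gives

$$\ell r_0\ge\frac1{16}\min\Big\{\frac D{500},\ \frac{\rho}{5G_\star}\Big(\frac D{500}\Big)^2\Big\}\ge r.$$

For $\|x\|<r$, subgradients have norm at most $\sqrt2\nu\le6\alpha\le G(0)$. For $\|x\|\ge r$, they have norm at most $G_\star/2\le G(\|x\|)$. Hence $f\in\mathcal F(\rho,\Gamma,G)$.

Scaling gives $\nabla M(x)=\nu\nabla M_0(x/\ell)$, where the unscaled domain has radius $R/\ell\ge4L$. Let the oracle return the value and the minimum-norm subgradient. Apply Lemma 4 with every round informative. If $K\le(H-1)k/2$, then $\|\nabla M(x)\|\ge2\alpha$ with probability at least $9/10$, and by averaging this holds for some fixed orthonormal system. Finally, $(H-1)k/2=\Omega(\rho\Gamma G_\star^2/\alpha^4)$, and $d=O(k^9)$ suffices. □

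**Lemma 5 (A ball of improving points).** *Assume (2) and put $s=\alpha/(2\rho)$. Let $a$ be an anchor of Algorithm 1 with $\|\nabla M(a)\|>\alpha$. There is $v'\in\Theta$ with $\|v'-a\|\le2s$ such that $Q\le f(a)-\Delta$ on the closed ball of radius $\eta$ about $v'$.*

*Proof.* The minimizer $\hat a$ of $Q$ on $\Theta$ is farther than $s$ from $a$. Let $v$ be the point of the segment $[a,\hat a]$ at distance $s$ from $a$. The function $Q$ is $\rho$-strongly convex and nonincreasing along this segment. Hence

$$Q(v)\le Q(a)-\tfrac\rho2s^2=f(a)-2\Delta.$$

Any step from an anchor $a$ to a point $a^+$ that passes the acceptance test satisfies

$$f(a)-f(a^+)\ge\Delta+\rho\|a^+-a\|^2\ge\tfrac\alpha2\|a^+-a\|.$$

Sum this over the earlier epochs and the step from $a$ to $v$. This gives $\|a\|,\|v\|\le2\Gamma/\alpha$. Both points lie in $\Theta$, so both norms are at most $2D$.

Put $D_1=3D$. Condition (2) gives $\Delta\le\Gamma\le\rho D^2$, $\bar G\ge\alpha$, and $\eta\le s\le D$. Let $r=\min\{D_1,\rho D_1^2/\bar G\}$. For $0<r'<r$ we have $\rho D_1^2/r'>\bar G$, so (1) forces $G(r')\le\bar G$. Thus $f$ is $\bar G$-Lipschitz on the closed ball of radius $r$ about the origin.

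Suppose first that $r=D_1$, and take $v'=v$. If $\|x-v\|\le\eta$, then $\|x\|\le D_1$ and

$$Q(x)-Q(v)\le\bar G\eta+\rho\big((s+\eta)^2-s^2\big)\le(\bar G+\tfrac32\alpha)\eta\le\Delta.$$

Otherwise $\bar Gr=\rho D_1^2$ and $r<D_1$. For $\|x\|\le r$,

$$Q(x)\le f(0)+\bar Gr+\rho(r+\|a\|)^2\le f(0)+5\rho D_1^2\le Q(v)+6\rho D_1^2,$$

where the last step uses $Q(v)\ge f(0)-\Gamma$. Put $\tau=\Delta/(6\rho D_1^2)\le1$ and $v'=(1-\tau)v\in\Theta$. Convexity gives $Q(v'+\tau x)\le Q(v)+\Delta$ for all $\|x\|\le r$. These points fill the ball of radius $\tau r=\eta$ about $v'$. Finally, $\|v'-v\|\le\tau D_1=s^2/(24D_1)\le s$. □

**Proof of Theorem 2.** Suppose $\|\nabla M(a)\|>\alpha$ but $Q(x_t)>f(a)-\Delta$ for all $t<N$. Take $v'$ from Lemma 5. No $x_t$ minimizes $Q$, so $g_t\ne0$. Write $\hat g_t=g_t/\|g_t\|$. Convexity gives

$$0>Q(v'+\eta\hat g_t)-Q(x_t)\ge\langle g_t,v'+\eta\hat g_t-x_t\rangle.$$

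Thus $\langle\hat g_t,x_t-v'\rangle>\eta$. Since projection is nonexpansive,

$$\|x_{t+1}-v'\|^2\le\|x_t-v'\|^2-\eta^2.$$

It follows that $N\le(2s/\eta)^2=(96\bar G/\alpha)^2$, contradicting the choice of $N$. So the stopping test succeeds only at an $\alpha$-stationary anchor.

Each accepted epoch lowers $f$ by at least $\Delta$, so the test succeeds within $S$ epochs. The total number of calls is at most $SN=O(\rho\Gamma\bar G^2/\alpha^4)$. This proof and Lemma 5 use only that $\Theta$ is closed and convex, contains the origin, and lies in the ball of radius $R$. □

**Proof of Theorem 3.** *Lower bound.* Use the scaling from the proof of Theorem 1, but take the even $k\in\{H,H+1\}$. Then $r_0=L/16$, so $\ell r_0\ge c_0D$. By (A.3), the Lipschitz bound $G_0=80\nu\sqrt k$ satisfies $G_0^2\le\rho\Gamma\le G(c_0D)^2$. Hence $f$ belongs to the class.

Put $\pi=G_0^2/G(c_0D)^2$, and toss an independent coin with success probability $\pi$ in each round. Let $g$ be the minimum-norm subgradient at the query. If $\|x\|<c_0D$, return $g$. Otherwise return $g/\pi$ on success and $0$ on failure. This oracle is unbiased and has second moment at most $G(\|x\|)^2$.

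If $K\le(H-1)k/(20\pi)$, Markov's inequality shows that at most $(H-1)k/2$ coins succeed, with probability at least $9/10$. Condition on the coins and apply Lemma 4, with the successful rounds as the informative ones. The algorithm fails with probability at least $4/5$. Finally, $(H-1)k/\pi=\Omega(\rho\Gamma G(c_0D)^2/\alpha^4)$.

*Upper bound.* We apply the argument of Davis and Drusvyatskiy (2019) to a localized problem. Let

$$\tilde f=f+\tfrac\alpha4\|\cdot\|,\qquad \tilde\Theta=\Theta\cap\{\|x\|\le48\Gamma/\alpha\}.$$

On $\tilde\Theta$, the function $\tilde f$ has stochastic subgradients with second moment at most $V=4G(48D)^2$. Run $K$ projected stochastic subgradient steps from the origin with step size $\gamma=\sqrt{\Gamma/(\rho VK)}$. Return a uniformly chosen $x\in\{x_0,\dots,x_{K-1}\}$.

Let $\tilde M$ be the envelope of the localized problem and $\tilde x_t$ the proximal point of $x_t$. For $\bar g\in\partial\tilde f(x_t)$, weak convexity and the definition of $\tilde x_t$ give

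$$\langle\bar g,\tilde x_t-x_t\rangle\le\tilde f(\tilde x_t)-\tilde f(x_t)+\tfrac\rho2\|\tilde x_t-x_t\|^2\le-\tfrac\rho2\|\tilde x_t-x_t\|^2.$$

Using $\tilde x_t$ as a candidate in $\tilde M(x_{t+1})$, we obtain

$$\mathbb E\tilde M(x_{t+1})\le\mathbb E\tilde M(x_t)-\tfrac\gamma4\mathbb E\|\nabla\tilde M(x_t)\|^2+\rho\gamma^2V.$$

Summing gives $\mathbb E\|\nabla\tilde M(x)\|^2\le8\sqrt{\rho\Gamma V/K}$ and $\mathbb E\tilde M(x)\le f(0)+\Gamma$. For $K\ge192^2\rho\Gamma V/\alpha^4$, Markov's inequality yields $\Pr[\|\nabla\tilde M(x)\|>\alpha/2]\le1/6$. Also $\tilde M(x)\ge f(0)-\Gamma+\frac\alpha4\|\tilde x\|$, so $\Pr[\|\tilde x\|\ge48\Gamma/\alpha]\le1/6$.

With probability at least $2/3$, neither event occurs. The added constraint is then inactive, so $\tilde x$ minimizes $\tilde f+\rho\|\cdot-x\|^2$ on $\Theta$. Adding the strong-convexity inequalities at $\tilde x$ and at the proximal point $\hat x$ of $f$ gives $\rho\|\tilde x-\hat x\|^2\le\frac\alpha4\|\tilde x-\hat x\|$. Therefore

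$$\|\nabla M(x)\|\le\|\nabla\tilde M(x)\|+2\rho\|\tilde x-\hat x\|\le\alpha.\qquad\square$$
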